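# Random Swapping Followed by Tabulation: Differential Privacy Bounds Subject to Invariants

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical agencies have long protected census tables by swapping the locations of a few randomly chosen records. The known differential privacy guarantee for this procedure holds subject to its invariants, namely the record profiles and the area sizes, and its $\epsilon$ grows with the population. This paper shows that when only additive tables of the swapped file are published, privacy is controlled by the number of published bits per swapped record. The population and the tables are arbitrary, and every record may be unique. The geography may have a bounded number of nested levels, with the same tables for all areas of a level.

Let $\epsilon\le1$ and $\Lambda=\epsilon^{-2}\ln(1/\delta)$. If the tables of each area take at most $\rho$ bits per resident, swapping at rate $p$ gives an $(\epsilon,\delta)$ guarantee, subject to the invariants, to all but an $O(\rho\Lambda/p)$ fraction of the records. If the areas are large enough, a targeted version protects every record with $O(\Lambda)$ swaps per published bit. For single-level count tables, small $\epsilon$ and $\delta\le\epsilon^2$, both bounds are worst-case optimal for random swapping up to one logarithmic factor. In that regime, with many large areas, private low-rate random swapping must also incur a worst-case bias proportional to the total number of published counts. The target list depends only on the invariants, but under a standard cryptographic assumption it cannot always be found in polynomial time.

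## 1 Introduction

Swapping is one of the oldest disclosure avoidance (DA) methods [Dalenius and Reiss, 1982], and it protected the US Censuses of 1990, 2000 and 2010 [McKenna, 2018]. The agency selects a small fraction of the records, favoring those at risk, exchanges their locations, and tabulates the result exactly.

Two formal analyses suggest that this protects little. Zhu et al. [2023] compare randomized variants of traditional DA with differential privacy (DP), and report values of $\delta$ above $0.86$ for their variant of swapping. Bailie et al. [2026] prove that a genuine swapping algorithm satisfies pure DP subject to its invariants, but at low swap rates their $\epsilon$ exceeds the logarithm of the number of records.

Both analyses treat the full swapped histogram as public. When every record is unique, that histogram displays the true location of each unswapped person, so a low swap rate cannot give a good guarantee. An agency, however, usually publishes a collection of smaller, overlapping tables. The question it faces is how much swapping those tables require.

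**Contributions.** This paper answers the question for DP subject to the swapping invariants.

1. It proves that uniform swapping protects all but a fraction of the records proportional to the number of published bits per swapped record. The result covers the algorithm of Bailie et al. at rates up to $1/2$. For uniformly random profiles and marginal tables, a large enough rate leaves no exceptions, with high probability.
2. It proves that, when areas are large enough, targeting removes the exceptions for every population. The number of swaps is nearly linear in the number of published statistics.
3. It gives lower bounds that match both results within a logarithmic factor, for single-level count tables and small privacy parameters. It also shows that swapping disjoint pairs fails at low rates, and that efficient targeting is impossible in general under the learning with errors (LWE) assumption.
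4. It determines, within the same factor and for many large areas, the worst-case unfairness of private low-rate random swapping.

*Random swapping can therefore reach small $\epsilon$ and negligible $\delta$, relative to its invariants, with no added noise. Its price is a swap count and a worst-case bias that grow with the size of the whole publication.*

## 2 Problem Setting

There are $m$ records and a geography with $J$ nested levels. The units of level 1 are called *blocks*, and each unit of level $j>1$ is a union of units of level $j-1$. Level $j$ has $c_j$ units, a unit $U$ has $|U|\ge1$ residents, and $b_j$ is the smallest size at level $j$. The level-$j$ unit containing block $u$ is $U_j(u)$.

Record $i$ has a *profile*, which determines a vector $a_i^j\in\{0,\dots,X\}^{k_j}$ for each level, where $X,k_j\ge1$. One coordinate of $a_i^1$ is the constant 1, so block sizes are published. The list of profiles is the *population*. A *dataset* $D$ assigns each record $i$ to a block $D(i)$, respecting the block sizes.

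The *tabulation* $\boldsymbol x(D)$ lists the sum of $a_i^j$ over the residents of each level-$j$ unit, for every $j$. The case $X=1$ covers arbitrary overlapping counts. Put

$$
h_j=k_j\ln(Xm+1),\qquad K=\sum_jc_jk_j,\qquad H=\sum_jc_jh_j,\qquad \rho=\sum_j\frac{h_j}{b_j}.
$$

Thus $K$ is the number of published statistics, $H$ is their length in nats, and $\rho$ is the length per resident in the smallest units. If the units of each level have equal sizes, then $\rho=H/m$.

The population and the block sizes are the *invariants*. They are treated as public, and the secret is who lives where. Two datasets are *adjacent* if one results from the other by exchanging the blocks of two records.

The *bias* of a mechanism $\mathcal M$ on $D$ is $\mathbb E[\mathcal M(D)]-\boldsymbol x(D)$.

**Definition 1** ($\alpha$-fairness [Zhu et al., 2022; 2023]). A mechanism is $\alpha$-fair if, on every dataset, any two entries of its bias differ by at most $\alpha$.

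Throughout, $0<\epsilon\le1$, $0<\delta\le1/2$ and $\Lambda=\epsilon^{-2}\ln(1/\delta)$. The letter $C$ and the asymptotic notation refer to absolute constants.

## 3 DA for Private Data Release

This section reviews the mechanisms and the closest earlier work. All proofs are in the appendix.

**Differential privacy.** The guarantee studied here restricts DP [Dwork et al., 2006b] to datasets that share their invariants, as in Bailie et al. [2026].

**Definition 2.** Laws $P,Q$ are *$(\epsilon,\delta)$-close* if $P(F)\le e^\epsilon Q(F)+\delta$ and $Q(F)\le e^\epsilon P(F)+\delta$ for every event $F$. A mechanism is *$(\epsilon,\delta)$-DP subject to the invariants* if its outputs on adjacent datasets are $(\epsilon,\delta)$-close.

Below, DP refers to this notion. It protects the link between a profile and a location. It does not hide the presence of a profile in the population. Noise mechanisms that respect linear invariants are studied by Gao et al. [2022] and Dharangutte et al. [2023].

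**Swapping.** The paper analyzes the following family.

**Definition 3** (Random swapping). Fix probabilities $p(i,u)$, which may depend on the invariants.

1. Select each record $i$ independently with probability $p(i,D(i))$. The selected records form the *pool*.
2. Permute the blocks of the pool uniformly at random.
3. Release the exact tabulation of the resulting dataset.

The *swap rate* is the maximum, over datasets, of the expected fraction selected. *Uniform swapping* is the case $p(i,u)=p$.

The Permutation Swapping Algorithm (PSA) of Bailie et al. [2026] differs from uniform swapping in two ways. It repeats the selection if exactly one record is chosen, and it applies a uniform derangement. On one matching stratum with $p\le1/2$, their budget for releasing the swapped file is $\ln(m+1)+\ln\frac{1-p}{p}$ per changed record, with $\delta=0$. This paper also describes one stratum, since independently swapped strata can be analyzed separately.

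The variant of Zhu et al. [2023] replaces quasi-identifiers by random values, so it is not a permutation.

**Other related work.** Reconstruction attacks show that too many accurate tables reveal the underlying file [Dinur and Nissim, 2003; Garfinkel et al., 2019]. Noiseless privacy protects exact statistics by assuming that the data are random and unknown to the attacker [Bhaskar et al., 2011]. Here the attacker may know every profile and all other locations. Amplification by shuffling hides a report among others that could have been identical to it [Balle et al., 2019; Feldman et al., 2021]. Here no other record need resemble the protected one.

If the swaps may be optimized against the secret dataset, standard tools already apply. The exponential mechanism over the at most $e^H$ attainable tabulations, scored by the number of exchanges needed, gives pure DP with $O(H/\epsilon)$ expected exchanges [McSherry and Talwar, 2007; Asi and Duchi, 2020]. The subject of this paper is the traditional procedure, whose random choices ignore their effect on the tables.

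## 4 Analysis Roadmap

The privacy analysis has three steps.

First, a short table cannot carry much information about each of many independent destinations. A small random sample therefore hides the move of a typical record up to constant total variation distance (TV). This use of entropy increments goes back to Kaimanovich and Vershik [1983].

Second, $O(\Lambda)$ independent samples turn that weak guarantee into an $(\epsilon,\delta)$ guarantee. This step combines the Bernoulli part decomposition [McDonald, 1979] with the binomial mechanism [Dwork et al., 2006a].

Third, the samples must be found inside an actual shuffle, for every dataset and every pair of blocks. The paper builds one symmetric *template* geography that fits around any two blocks, and simulates the shuffle from the template's tables. Whether a record is protected then depends only on the invariants.

Section 5 gives the privacy bounds and their limits, and Section 6 treats fairness.

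## 5 Privacy and Errors Analysis

The section begins with the lemma behind the second step.

**Lemma 1.** *Let $(T_t,Y_t)$, $t=1,\dots,L$, be independent pairs of discrete random variables with $Y_t\in\mathbb Z^d$, and let $\xi\in\mathbb Z^d$. Suppose that $(T_t,Y_t)$ and $(T_t,Y_t+\xi)$ are within TV distance $1/2$ for each $t$. Put $T=(T_t)_t$ and $Y=\sum_tY_t$. Then $(T,Y)$ and $(T,Y+\xi)$ are $(\epsilon,3e^{-\epsilon^2L/288})$-close.*

**The template.** Fix base rates $p_u\in(0,1]$. Give block $u$ the weight $w(u)=p_u|u|$, and extend $w$ additively to units. Let $M$ be the total weight and $w_j$ the smallest weight at level $j$. The published length per swapped record is measured by

$$\kappa=\sum_jh_j/w_j.$$

Let $\nu_j$ be the integer power of two, possibly below 1, in $\big(\frac{w_j}{4J},\frac{w_j}{2J}\big]$. Since $w_j$ is nondecreasing, $\nu_j/\nu_{j-1}$ is a positive integer. A level-1 tree is a leaf. A level-$j$ tree is a root with $\nu_j/\nu_{j-1}$ subtrees of level $j-1$. The *template* consists of two level-$J$ trees, with a distinguished leaf $\lambda_1$ in the first and $\lambda_2$ in the second.

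A *placement* maps leaves to blocks so that the leaves below any level-$j$ node land in a single level-$j$ unit.

**Lemma 2.** *For any blocks $u,v$, some placement sends $\lambda_1$ to $u$, sends $\lambda_2$ to $v$, and sends at most $2w(u')/\nu_1$ leaves to each block $u'$.*

Given a set $T$ of records, send each member to an independent uniform leaf. Let $Y_T$ list, for each level-$j$ node, the sum of $a_i^j$ over the records below it. Let $f(T)$ be the entropy of $Y_T$ in nats. For $z\notin T$, put

$$\Delta(z\mid T)=f(T+z)-f(T).$$

Fix $q\in(0,1]$ and set

$$L=\lceil4608\,\epsilon^{-2}\ln(50/\delta)\rceil,\qquad\tau=\frac{\nu_J}{24M},\qquad\theta=q\tau.$$

Write $G_\theta$ for a subset that keeps each member of $G$ independently with probability $\theta$. A set $G$ *covers* $z\notin G$ if $\mathbb E\,\Delta(z\mid G_\theta)\le1/8$. A record is *shielded* if it is covered by $L+1$ disjoint sets whose members satisfy $p(i,u)\ge q$ for all $u$.

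**Proposition 1.** *Consider random swapping with $p(i,u)\ge p_u$ for all $i,u$, and with expected pool size at most $2M$ on every dataset. Assume*

$$\kappa\le\frac1{1536J(L+1)}.\tag{1}$$

*Suppose each of $z,z'$ is shielded or always selected. Then the releases on any two datasets that differ by exchanging $z$ and $z'$ are $(\epsilon,\delta)$-close.*

### 5.1 Uniform Swapping

**Privacy analysis.** The first main result requires no change to the mechanism.

**Theorem 1.** *Consider uniform swapping at rate $p>0$, or the PSA with $0<p\le1/2$. For every population, geography and choice of tables as in Section 2, there is a set $E$ of records, independent of the dataset, with*

$$\frac{|E|}{m}\le\frac{CJ\rho\Lambda}{p}$$

*and the following property. The releases on any two datasets that differ by exchanging two records outside $E$ are $(\epsilon,\delta)$-close.*

Equivalently, all but a fraction $\gamma$ of the records receive

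$$\epsilon=O\Big(\sqrt{J\rho\ln(1/\delta)/(\gamma p)}\Big),$$

whenever this value is at most 1. For generic populations the exceptional set disappears.

**Theorem 2.** *Suppose the profiles are independent and uniform on a finite product of attribute domains, and each level publishes a collection of complete marginal tables. If $\delta\le1/m$ and $p\ge CJ\rho\Lambda$, then with probability at least $1-\delta$ over the population, Theorem 1 holds with $E=\emptyset$.*

The attacker in Theorem 2 still knows the population, and the guarantee covers every dataset.

**Error analysis.** An entry of unit $U$ changes by at most $X$ times the number of its selected residents. Under uniform swapping its expected absolute error is thus at most $Xp|U|$.

### 5.2 Targeted Swapping

Let $\Gamma=1536J^2(L+1)=O(J^2\Lambda)$. Make each base rate proportional to a resident's share of the publication:

$$p_u=\Gamma\sum_j\frac{h_j}{|U_j(u)|}.\tag{2}$$

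Take $q=1$ and proceed as follows.

1. For $t=1,\dots,L+1$, start from $W_t=\emptyset$. While some record outside $W_1\cup\dots\cup W_t$ is not covered by $W_t$, add one such record to $W_t$.
2. Run random swapping with $p(i,u)=1$ for $i\in W=\bigcup_tW_t$, and $p(i,u)=p_u$ otherwise.

The list $W$ uses only the invariants. Its repeated greedy construction resembles sparse connectivity certificates [Nagamochi and Ibaraki, 1992].

**Privacy analysis.** The second main result protects every record.

**Theorem 3.** *Suppose the units are large enough that (2) gives $p_u\le1$ for all $u$. Then, for every population, targeted swapping is $(\epsilon,\delta)$-DP subject to the invariants. On every dataset, the expected number of selected records is at most*

$$2\Gamma H=O\!\left(\frac{J^2K\,\ln(Xm+1)\,\ln(1/\delta)}{\epsilon^2}\right).$$

**Error analysis.** Every entry has expected absolute error at most $2X\Gamma H$. When $J=1$, the expected largest error in a block, averaged over blocks, is at most $2X\Gamma h_1$.

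### 5.3 Limits of Swapping

Call an instance *flat* if $J=X=1$ and there are $c\ge2$ blocks of equal size $b$, each with $k\ge5$ counts. Then $K=ck$ and $\rho m=K\ln(m+1)$.

**Theorem 4.** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $\delta\le\epsilon^2$ and $n=\lceil c_0\Lambda\rceil$. For flat instances, each statement below holds for some population.*

*(a) If $p\le1/40$ and $b\ge2kn/p$, any set $E$ with the privacy property of Theorem 1 for uniform swapping has size $\Omega(K\Lambda/p)$.*

*(b) If $b\ge2kn$, every $(\epsilon,\delta)$-DP random swapping mechanism selects $\Omega(K\Lambda)$ records in expectation on some dataset.*

*(c) If $b\ge k$, every $(\epsilon,\delta)$-DP mechanism that relocates records in any way and tabulates exactly moves $\Omega(K)$ records in expectation on some dataset.*

Parts (a) and (b) match Theorems 1 and 3 within a factor $O(\ln m)$, including the dependence on $\epsilon$ and $\delta$.

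Agencies often swap disjoint pairs instead of shuffling a pool. The next result shows that this difference matters, however large the areas are.

**Theorem 5.** *Take three blocks of size $b$ and three exclusive traits with $b$ carriers each, and publish the trait counts by block. Suppose a mechanism exchanges the blocks of disjoint pairs, and the probability that a record is paired depends only on that record, its block and the invariants. If it is $(\epsilon,\delta)$-DP and pairs an expected fraction at most $p$ on every dataset, then $\delta\ge1-3p(1+e^\epsilon)$.*

The construction of $W$ is not efficient. The next result shows that this is inherent under the following form of LWE [Regev, 2009]. For every polynomial $m=m(d)$ there are a modulus $Q=\mathrm{poly}(d)$ with $Q>8md$ and an error law on $\{-d,\dots,d\}$ such that $m$ samples $(y_i,\langle y_i,s\rangle+e_i\bmod Q)$, with $y_i,s$ uniform in $\mathbb Z_Q^d$, are computationally indistinguishable from uniform.

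**Theorem 6.** *Assume LWE, and fix an even-valued polynomial $m(d)$. Take two equal blocks and $(d+1)\lceil\log_2Q\rceil+1$ counts. Suppose a randomized polynomial-time algorithm maps a population and a dataset to a swapped dataset whose tabulation is $(\epsilon,\delta)$-DP for every population. Then on some input it moves an expected fraction at least $\frac{1-\delta}{1+e^\epsilon}-o(1)$ of the records.*

The proof uses Regev's encryption scheme. Cryptographic barriers of a similar kind are known for synthetic data [Ullman and Vadhan, 2011].

## 6 Fairness Analysis

Zhu et al. [2023] compare upper bounds on $\alpha$, and find the bound for Laplace noise smaller than the bound for their variant of swapping. A separation also needs a lower bound. The next theorem gives one for all low-rate targeting rules in Definition 3.

**Theorem 7.** *For $X=1$, the mechanism of Theorem 3 is $4\Gamma H$-fair. Conversely, let $\epsilon,\delta,n$ be as in Theorem 4, and consider flat instances with $c\ge160$ and $b\ge ckn$. There is a population on which every $(\epsilon,\delta)$-DP, $\alpha$-fair random swapping mechanism with swap rate at most $1/160$ has $\alpha=\Omega(K\Lambda)$.*

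For large enough blocks, the best worst-case value of $\alpha$ is therefore $ck\Lambda$ up to a factor $O(\ln m)$. By comparison, an exchange alters at most $2k$ counts, each by at most one. Gaussian noise of scale $O(\sqrt{k\Lambda})$ thus suffices for privacy. After negative values are set to zero, it gives $\alpha=O(\sqrt{k\Lambda})$ for any number of blocks, although it does not preserve totals.

## 7 Conclusion

This paper bounded the privacy loss of random swapping when only additive tables are released. Subject to the invariants, the relevant quantity is the number of published bits per swapped record. Uniform swapping protects most records when this quantity is small, and targeting protects all of them.

The constants are large, and a factor $\ln m$ separates the upper and lower bounds. The results give no guarantee for a publication with more statistics than persons, such as the 2010 US Census [Garfinkel et al., 2019]. Efficient targeting for structured tables remains open.

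## Ethical Statement

The guarantees treat all profiles as public, and Theorem 1 leaves some records unprotected. They should not be read as certifying any deployed system.

## A Missing Proofs

### A.1 The Sufficient Condition

**Proof of Lemma 1.** Assume $\epsilon L\ge24$, since otherwise the stated additive term exceeds 1.

Let $\pi$ be the mass function of $(T_t,Y_t)$, and put $\omega(s,y)=\min\{\pi(s,y),\pi(s,y+\xi)\}$. The total mass of $\omega$ is at least $1/2$, and

$$\tfrac12\omega(s,y)+\tfrac12\omega(s,y-\xi)\le\pi(s,y).$$

Hence one can write $Y_t=V_t+I_t\eta_t\xi$. Here $I_t$ is an indicator with mean at least $1/2$, and $\eta_t$ is a fair bit independent of $(T_t,V_t,I_t)$. Do this independently for each $t$. By Hoeffding's inequality, $N=\sum_tI_t\ge L/4$ except with probability $e^{-L/8}$.

Condition on all $(T_t,V_t,I_t)$, with $N\ge L/4$. It remains to compare $B\sim\mathrm{Bin}(N,1/2)$ with $B+1$. If $|r-\frac{N+1}2|\le\frac{\epsilon(N+1)}6$, then

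$$\frac{\Pr(B=r)}{\Pr(B+1=r)}=\frac{N+1-r}r\in\left[\frac{1-\epsilon/3}{1+\epsilon/3},\frac{1+\epsilon/3}{1-\epsilon/3}\right]\subseteq[e^{-\epsilon},e^\epsilon].$$

Since $\epsilon N\ge6$, any other $r$ is at distance at least $\epsilon N/12$ from both means. Such values have probability at most $2e^{-\epsilon^2N/72}\le2e^{-\epsilon^2L/288}$ under either law. Averaging over the conditioning completes the proof. ∎

**Proof of Lemma 2.** Give each block $u'$ exactly $\lfloor w(u')/\nu_1\rfloor$ leaves of weight $\nu_1$, and mark one leaf of $u$. For $j=2,\dots,J$, within each level-$j$ unit, bundle the level-$(j-1)$ trees into level-$j$ trees of weight $\nu_j$. Discard any incomplete bundle.

Step $j$, including $j=1$, loses weight less than $\nu_j\le w(U)/(2J)$ in each level-$j$ unit $U$. So $U$ retains at least half its weight after steps $1,\dots,j$, and at least one bundle in $U$ is complete. The tree containing the marked leaf can therefore always be put in a complete bundle.

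This produces a level-$J$ tree containing the marked leaf. By symmetry, that leaf can be identified with $\lambda_1$. Repeat the construction afresh for $v$ and $\lambda_2$. ∎

**Three entropy facts.** Level $j$ of the template has $2\nu_J/\nu_j$ nodes, and the table of each takes at most $e^{h_j}$ values. Thus

$$f(T)\le H^*:=8J\nu_J\kappa.\tag{3}$$

Next, $\Delta(z\mid T)$ is the mutual information between the leaf of $z$ and $Y_{T+z}$. The leaves are independent, so

$$\sum_{z\in T}\Delta(z\mid T-z)\le f(T).\tag{4}$$

Finally, let $\phi(z,\lambda)$ be the contribution of $z$ at leaf $\lambda$. The mutual information $\Delta(z\mid T)$ is the average over $\lambda$ of the Kullback–Leibler divergence of $Y_T+\phi(z,\lambda)$ from $Y_{T+z}$. The automorphisms of the template act transitively on its leaves and preserve the laws of $Y_T$ and $Y_{T+z}$. All these divergences are therefore equal. Pinsker's inequality and the triangle inequality give

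$$\mathrm{TV}\big(Y_T+\phi(z,\lambda_1),\,Y_T+\phi(z,\lambda_2)\big)\le\sqrt{2\Delta(z\mid T)}.\tag{5}$$

**Proof of Proposition 1.** Let $D,D'$ differ by exchanging $z,z'$, which live in different blocks. For $I\subseteq\{z,z'\}$, let $P_I$ and $P'_I$ be the laws of the releases when, among these two records, exactly those in $I$ are selected. Then $P_{\{z,z'\}}=P'_{\{z,z'\}}$.

*Claim.* If $z$ is shielded and $z\notin I$, then $P_I$ and $P_{I+z}$ are $(\epsilon/4,\delta/7)$-close.

The claim applies equally to $z'$ and to $D'$. A set $I$ of positive probability omits only shielded records. Hence any relevant $P_I$ and $P'_{I'}$ are joined by at most four such steps. Since $1+e^{1/4}+e^{1/2}+e^{3/4}<7$, they are $(\epsilon,\delta)$-close, and so are their mixtures. It remains to prove the claim.

*Step 1: hiding $z$ in the template.* Let $S$ be the pool without $z$. Declare each member of $S$ *active* independently with probability $\tau$, and give each active record a uniform leaf. Let $A$ be the active set.

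Choose $L$ of the sets that shield $z$, none containing $z'$, and call them $G_1,\dots,G_L$. Their members are active independently, each with probability at least $\theta$. Independent thinning gives sets $T_t\subseteq A\cap G_t$ distributed as $(G_t)_\theta$.

By (5) and Jensen's inequality, the pairs $(T_t,Y_{T_t})$ satisfy Lemma 1 with $\xi=\phi(z,\lambda_2)-\phi(z,\lambda_1)$. Given $(T_t)_t$, the sets $S,A$ and the leaves of the other active records are independent of the $Y_{T_t}$. It follows that

$$Z_r=\big(S,\ A,\ Y_A+\phi(z,\lambda_r)\big),\qquad r=1,2,$$

are $(\epsilon/4,3\delta/50)$-close.

*Step 2: simulating the shuffle.* Each member of $S+z$ vacates one place in its block. Apply the following randomized map to a triple $(S,A,y)$.

1. Let $v$ be the block of a uniformly random vacated place. Take the placement of Lemma 2 for $(D(z),v)$.
2. Through this placement, read from $y$ the contribution of $A+z$ to every real table. The constant coordinate gives the number of places they occupy in each block. Abort if any block overflows.
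3. Fill the remaining places uniformly with $S\setminus A$, add the unselected records, and output the tables.

On $Z_1$ this puts $z$ in its own block, and on $Z_2$ it puts $z$ in $v$.

Consider the underlying allocation of individual records. Replace an abort by a uniform allocation of $S$ to the places not taken by $z$. Given $S$ and $v$, this allocation has prescribed block counts, and its law is invariant under permutations of $S$. It is therefore uniform. The repaired experiments thus have laws exactly $P_I$ and $P_{I+z}$.

If each abort probability is at most $\beta$, these laws are $(\epsilon/4,3\delta/50+\beta)$-close.

*Step 3: overflow.* By (1), $w_1\ge h_1/\kappa\ge1536(L+1)\ln(m+1)$. Fix a value of $v$ and a block of weight $w$.

The template has $2\nu_J/\nu_1$ leaves, so a uniform leaf lands in this block with probability at most $w/\nu_J$. The number of active records sent there is a sum of independent indicators with mean at most $(2M+1)\tau w/\nu_J\le w/8$. It exceeds $w/4$ with probability at most $e^{-w/24}$.

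The number of selected residents other than $z,z'$ has mean at least $w-1\ge3w/4$. It falls below $w/2$ with probability at most $e^{-w/24}$.

Outside these events the block does not overflow, because $w/4+1\le w/2$. A union bound over blocks and values of $v$ gives

$$\beta\le2m^2e^{-w_1/24}\le e^{-L}\le\delta/50.$$

Since $4\delta/50\le\delta/7$, the claim follows. ∎

### A.2 Upper Bounds

**Lemma 3.** *If $p\le1/2$ and $pm\ge C\Lambda$, the permutations produced by uniform swapping and by the PSA are $(\epsilon/3,\delta/6)$-close.*

*Proof.* Fix a permutation with $s$ non-fixed points, where $|s-pm|\le\epsilon pm/30$. Let $d_s$ be the number of derangements of $s$ points, and put $\pi_1=mp(1-p)^{m-1}$. Its probabilities under the two mechanisms are, respectively,

$$\sum_j\binom{m-s}j\frac{p^{s+j}(1-p)^{m-s-j}}{(s+j)!}\qquad\text{and}\qquad\frac{p^s(1-p)^{m-s}}{d_s(1-\pi_1)}.$$

With $t=\frac{(m-s)p}{s(1-p)}$, their ratio equals

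$$(1-\pi_1)\frac{d_s}{s!}\sum_{j\ge0}\frac{t^j}{j!}\prod_{i=1}^j\frac{\big(1-\frac{i-1}{m-s}\big)_+}{1+i/s}.$$

The product lies between $1-j^2/\min\{s,m-s\}$ and 1. Moreover $|t-1|\le\epsilon/10$, $\pi_1=O(1/(pm))$, and $|d_s/s!-e^{-1}|\le1/(s+1)!$. The ratio is therefore $e^{t-1}(1+O(1/(pm)))$, which lies in $[e^{-\epsilon/3},e^{\epsilon/3}]$.

Under the PSA, $s$ is a binomial variable conditioned to differ from 1. Under uniform swapping, it is a binomial variable minus the number of fixed points in the pool, and that number reaches $j$ with probability at most $1/j!$. In both cases $s$ leaves the stated range with probability $O(e^{-\Omega(\epsilon^2pm)})\le\delta/6$. ∎

**Proof of Theorem 1.** Consider uniform swapping first. Take $p_u=q=p$, so that $M=pm$, $\kappa=\rho/p$ and $\theta=\nu_J/(24m)$. If (1) fails, let $E$ contain all records. Otherwise let $E$ be the set of unshielded records. Proposition 1 gives the privacy property, so it remains to bound $|E|$.

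Assign the records independently and uniformly to $R=2L+2$ groups $G_1,\dots,G_R$. For each $t$, the set $T=(G_t)_\theta$ contains each record independently with probability $\theta/R$. By (3) and (4),

$$\frac\theta R\sum_z\mathbb E\,\Delta(z\mid T-z)=\mathbb E\sum_{z\in T}\Delta(z\mid T-z)\le H^*.$$

By Markov's inequality, the expected number of records $z$ not covered by $G_t-z$ is at most $8RH^*/\theta$. Some partition therefore has at most $8R^2H^*/\theta$ failing pairs $(z,t)$. An unshielded record fails for more than $R/2$ values of $t$. Hence

$$|E|\le16RH^*/\theta=6144\,J(L+1)\kappa m.$$

For the PSA, apply this result with $(\epsilon/3,\delta/6)$ and use Lemma 3 on both datasets. The three steps give $(\epsilon,\delta)$-closeness, since $1+e^{1/3}+e^{2/3}<6$. If $pm$ is too small for Lemma 3, the theorem is trivial, because $\rho\ge(\ln2)/m$. ∎

**Proof of Theorem 2.** Keep the parameters above. For large $C$, the hypothesis gives $768J(L+1)\kappa\le1/32$. In particular (1) holds and $m\ge R$. Fix a partition into $R$ groups of size at least $m/(2R)$.

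Fix $z$ and $t$, and put $G=G_t-z$. Apply (3) and (4) to $(G+z)_\theta$, and average over the exchangeable profiles. This gives

$$\mathbb E\,\Delta(z\mid G_\theta)\le\frac{H^*}{\theta\,|G+z|}\le768J(L+1)\kappa\le\frac1{32}.$$

Permuting the values of each attribute only permutes the cells of each marginal table. These permutations preserve $\Delta$ and the uniform law, and they act transitively on profiles. The same bound therefore holds conditionally on any profile of $z$.

Given that profile, the groups fail to cover $z$ independently, each with probability at most $1/4$. By Hoeffding's inequality, $z$ is unshielded with probability at most $e^{-R/8}\le\delta^2$. A union bound over the $m\le1/\delta$ records proves the result for uniform swapping. Lemma 3 transfers it to the PSA as before. ∎

**Proof of Theorem 3.** By (2), every level-$j$ unit has weight at least $\Gamma h_j$. Hence $\kappa\le J/\Gamma$, which is (1). Summing (2) over residents gives $M=\Gamma H$.

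Adding an uncovered record $z$ to $W_t$ raises $\mathbb E f((W_t)_\theta)$ by

$$\theta\,\mathbb E\,\Delta\big(z\mid(W_t)_\theta\big)>\theta/8.$$

By (3),

$$|W_t|\le8H^*/\theta=1536J\kappa M\le M/(L+1).$$

Thus $|W|\le M$, and the expected pool size is at most $2M$. By the stopping rule, every record outside $W$ is covered by all $L+1$ lists, so it is shielded. Proposition 1 now applies to every exchange. ∎

### A.3 Lower Bounds

Consider a flat instance in which one count is the number of *carriers* of a trait. Fix a random swapping mechanism, a dataset $D$ and a block $u$. Let $N$ be the pool size. Within the pool, let $A$ count the carriers, $B$ the residents of $u$, and $A_u$ the carriers living in $u$. Bars denote expectations.

**Lemma 4.** *There are absolute $c_0,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$, $\delta\le\epsilon^2$ and $n=\lceil c_0\Lambda\rceil$. Let $z$ be a carrier in $u$, and $z'$ a non-carrier in $v\ne u$. Suppose*

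$$\bar A_u\le4n,\qquad\bar A\bar B\le4n\bar N,\qquad p(z,u)+p(z,v)+p(z',u)+p(z',v)\le\tfrac1{10}.$$

*Then the releases before and after exchanging $z,z'$ are not $(\epsilon,\delta)$-close.*

*Proof.* Put $\ell=\ln(1/\delta)$ and $\epsilon_0=\min\{1/100,\sqrt{c_0}\}$, with $c_0$ chosen at the end. Then $9\le\ell\le n\le2c_0\Lambda$. Let $Y,Y'$ be the released trait counts in $u$ on the two datasets.

*Coupling.* First shuffle the selected records other than $z,z'$. Let $Y_0$ count the carriers other than $z$ then located in $u$. Its law is the same on both datasets. Next insert each selected member of $\{z,z'\}$ by exchanging it with a uniform member of the enlarged pool. This yields a uniform shuffle.

Each insertion changes the count by at most one, so $Y_0-1\le Y\le Y_0+3$ and $Y'\le Y_0+2$. On each dataset, neither record is selected with probability at least $0.9$, independently of $Y_0$. In that case $Y=Y_0+1$, respectively $Y'=Y_0$.

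*Concentration.* The count $Y$ equals a constant minus $A_u$ plus $V$, where $V$ is hypergeometric given the pool, with mean $AB/N$ (zero for an empty pool). By Bernstein's inequality, with probability at least $1-\delta$, each of $A,B,N,A_u,V$ is within $O(\sqrt{\mu\ell}+\ell)$ of its mean $\mu$. For $V$ the conditional mean is used. Work on this event.

If $\bar N\le C\ell$, then $V\le N=O(\ell)$. Otherwise $N\ge\bar N/2$. With $r=\bar B/\bar N\le1$,

$$\frac{AB}N-r\bar A=r(A-\bar A)+\frac AN(B-rN).$$

The first term is $O(\sqrt{n\ell})$, because $r\bar A\le4n$. The second is also $O(\sqrt{n\ell})$, because

$$|B-rN|=O\big(\sqrt{\bar B\ell}+\ell\big)\qquad\text{and}\qquad(A/N)^2\bar B\le2rA=O(n).$$

Hence $V=r\bar A+O(\sqrt{n\ell})$. In both cases there is a constant $y_*$ such that $|Y_0-y_*|\le x:=C_1\sqrt{n\ell}$ with probability at least $1-\delta$, where $C_1\ge1$ is absolute.

*The test.* Let $g(y)=\min\{1,e^{10\epsilon(y-y_*-x-1)}\}$ and $\bar g=\mathbb Eg(Y_0)$. The coupling gives

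$$\mathbb Eg(Y)\ge0.9e^{10\epsilon}(\bar g-\delta)+0.1e^{-10\epsilon}\bar g\ge(1+8\epsilon)\bar g-\delta,$$

$$\mathbb Eg(Y')\le(0.9+0.1e^{20\epsilon})\bar g\le(1+3\epsilon)\bar g.$$

Closeness would give $\mathbb Eg(Y)\le e^\epsilon\mathbb Eg(Y')+\delta$. Since $e^\epsilon(1+3\epsilon)\le1+5\epsilon$, this implies $3\epsilon\bar g\le2\delta$. But $\bar g\ge\frac23e^{-30\epsilon x}$, so $e^{-30\epsilon x}\le\delta/\epsilon\le\sqrt\delta$. Therefore

$$\ell/2\le30\epsilon x\le30C_1\sqrt{2c_0}\,\ell,$$

which is false for small enough $c_0$. ∎

**Proof of Theorem 4.** For (a) and (b), use $k'=2\lfloor(k-3)/2\rfloor\ge k/3$ exclusive traits, each with $cn'$ carriers. Split the traits into two equal families. Publish the trait counts, the two family totals and the block size, adding a zero count if needed. Records without a trait are *null*. The assumptions on $b$ will make at least half the records null. Call a dataset *balanced* if every block has $n'$ carriers of each trait.

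(a) Take $n'=\lfloor n/p\rfloor$. Any carrier and any null record lie in different blocks of some balanced dataset. There $\bar A_u=\bar A\bar B/\bar N=pn'\le n$ and $4p\le1/10$, so Lemma 4 applies. Thus $E$ contains all carriers or all null records, and $|E|\ge k'cn'=\Omega(K\Lambda/p)$.

(b) Take $n'=n$. Let $F$ be the set of carriers of either family, so that $|F|=k'cn/2$. Let $\bar p_F$ be the average of $p(i,u)$ over $i\in F$ and all blocks $u$. Define $\bar p_0$ likewise for null records. The key step is that privacy forces

$$\bar p_F+\bar p_0\ge1/40.\tag{6}$$

To see this, choose uniformly a balanced dataset, a record $z\in F$ with block $u$, a block $v\ne u$, and a null resident $z'$ of $v$. The four probabilities in Lemma 4 have expected sum $2(\bar p_F+\bar p_0)$. If (6) fails, their sum is at most $1/10$ with probability above $1/2$.

Given the dataset and the trait of $z$, the block $u$ is uniform. So $\bar A\bar B$ has mean at most $n\bar N$, and it is at most $4n\bar N$ with probability at least $3/4$. Also $\bar A_u\le n$ always. Some choice therefore satisfies Lemma 4, contradicting privacy. This proves (6).

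On a uniformly random dataset, the expected pool size is then at least

$$|F|\bar p_F+\tfrac m2\bar p_0\ge|F|/40=\Omega(K\Lambda).$$

(c) Form $\lfloor c/2\rfloor$ pairs of blocks and use $k-1$ exclusive traits. For each pair and trait, a uniform bit decides which block holds a designated carrier and which holds a designated null record. All other records are null.

Flipping a bit is an exchange, and the true trait count in the pair's first block equals the bit. Let $e_0,e_1$ be the probabilities that this count is released incorrectly under the two values of the bit. Privacy gives $1-e_0\le e^\epsilon e_1+\delta$ and the symmetric inequality. Hence

$$\frac{e_0+e_1}2\ge\frac{1-\delta}{1+e^\epsilon}.$$

So $\Omega(K)$ trait counts are wrong in expectation. Each moved record alters at most two of them. ∎

**Proof of Theorem 5.** Choose a uniform carrier $z_t$ of each trait $t\in\{1,2,3\}$, and put all other carriers of $t$ in block $t$. Let $D$ place $(z_1,z_2,z_3)$ in blocks $(2,3,1)$, and let $D'$ place them in $(2,1,3)$. These datasets are adjacent.

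Let $\Phi$ be the count of trait 1 in block 2 minus the count of trait 2 in block 1. Swapping a disjoint pair of the other records leaves $\Phi$ unchanged. So unless some $z_t$ is paired, the release has $\Phi=1$ on $D$ and $\Phi=0$ on $D'$.

On $D$, the expected number of paired $z_t$, averaged over their choice, is $1/b$ times the expected number of paired records when all carriers of each trait $t$ live in $D(z_t)$. It is thus at most $3p$. The same holds on $D'$. Averaging the privacy inequality for the event $\Phi=1$ gives $1-3p\le3pe^\epsilon+\delta$. ∎

**Proof of Theorem 6.** Let $p$ be the largest expected fraction of records moved. Draw $m$ LWE samples, and add $\lfloor Q/2\rfloor$ to the last coordinate of a uniformly chosen sample $z$. The profiles are the binary expansions of the samples, together with the constant 1. Draw $D$ uniformly subject to $z$ living in block 1. Obtain $D'$ by exchanging $z$ with a uniform resident of block 2.

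The released table of block 1 determines the sum $(y,\sigma)$ modulo $Q$ of its final residents' samples. Their errors total less than $Q/8$ in absolute value. Hence $\sigma-\langle y,s\rangle$ is farther than $Q/4$ from zero modulo $Q$ exactly when $z$ ends in block 1. Privacy, applied for each fixed population and $s$, gives

$$\Pr(z\text{ ends in block 1}\mid D)\le e^\epsilon\Pr(z\text{ ends in block 1}\mid D')+\delta.$$

Both experiments can be run in polynomial time from the samples, without $s$. By LWE, replacing the samples with uniform ones changes each probability by $o(1)$.

After this replacement, given the algorithm's input, $z$ is a uniform resident of its block. Equally many records leave each block, so $z$ moves with probability at most $p$. Therefore $1-p\le e^\epsilon p+\delta+o(1)$. ∎

**Proof of Theorem 7.** The upper bound follows from the error analysis of Section 5.2.

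For the lower bound, use the population of Theorem 4(b), with families $F_1,F_2$ of size $t=k'cn/2\le b$. The bound on the swap rate gives $\bar p_0\le1/80$. By (6), $\bar p_{F_r}\ge1/80$ for $r=1,2$. Since $c\ge160$, each family has at least two blocks in which its average selection probability is at least $1/160$. Choose such blocks $u_1\ne u_2$, and put all of $F_r$ in $u_r$.

Let $A_r$ count the selected members of $F_r$, let $B_r$ count the selected residents of $u_r$, and let $N$ be the pool size. Given a nonempty pool, the expected combined decrease of the total of $F_1$ in $u_1$ and the total of $F_2$ in $u_2$ is

$$A_1\Big(1-\frac{B_1}N\Big)+A_2\Big(1-\frac{B_2}N\Big)\ge\min\{A_1,A_2\},$$

because $B_1+B_2\le N$.

The variables $A_1,A_2$ are independent sums of independent indicators, with means at least $t/160\ge n\ge9$. By Chebyshev's inequality, each reaches half its mean with probability at least $1/2$. Thus $\mathbb E\min\{A_1,A_2\}\ge t/1280$, and one of the two totals has bias at most $-t/2560$.

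The block sizes have bias zero. Hence $\alpha\ge t/2560=\Omega(K\Lambda)$. ∎
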